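# A Barrier-Queue Algorithm With Optimal Temporal-Variation Bounds for Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider online convex optimization (OCO) with time-varying losses and long-term constraints. Cao, Zhang and Poor bounded the regret against the per-slot optima, and the cumulative constraint violation, by the temporal variations of the functions and of their primal and dual optima. Here both criteria are strengthened. The benchmark is the best offline schedule whose backlog never exceeds $B$, so that $B=0$ gives the per-slot optima, and the violation is the peak backlog of the agent. An algorithm based on a virtual queue with a barrier keeps both criteria within a constant multiple of**

$$V+\min\Big\{\sqrt{BT},\ \Big(B^2VT\,\ln\Big(e+\frac{T}{BV^2}\Big)\Big)^{1/3}\Big\},$$

**where $T$ is the horizon and $V\ge1$ bounds the total variation of the functions. The algorithm knows neither $T$ nor $V$, and needs no Slater condition, Lipschitz constant or dual optimum. A matching lower bound shows that this is the minimax rate, logarithm included, for all $0\le B\le T$ and $1\le V\le T$. For fixed $B>0$ and $V$, the rate is $(T\ln T)^{1/3}$. For each fixed $B$, the algorithm also stays within a constant multiple of the sum of the two earlier bounds. In data center resource allocation, the guarantee depends on the variation of the prices but not on that of the demands.**

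***Index Terms*—Online convex optimization, long-term constraints, dynamic regret, virtual queues, minimax rates, data centers.**

## I. Introduction

Online convex optimization (OCO) models an agent who must act before the current loss function is known [2]. In a drifting environment, the agent should be compared with a benchmark that also moves, and the achievable regret then depends on the amount of drift. In [3], Besbes *et al.* measured drift by the total variation of the losses and found optimal rates under noisy feedback.

Resource allocation problems also have constraints, which often need to hold only over time. Such constraints were studied against static benchmarks in [4] and [5], and against the per-slot constrained optima by Chen *et al.* in [6]. In [1], Cao, Zhang and Poor gave a virtual-queue algorithm whose bounds contain no power of the horizon:

$$\begin{aligned}\mathtt{Reg}&=\mathcal O\big(1+V_f+V_g+V_x\big),\\ \mathtt{Vio}_k&=\mathcal O\big(1+\|\lambda_0^*\|+\widetilde V_g+V_\lambda+\sqrt{V_f+V_g+V_x}\big).\end{aligned}\tag{1}$$

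Here $V_f$ and $\widetilde V_g$ are the total sup-norm variations of the losses and constraints, and $V_g$ is the total squared variation of the constraints. The terms $V_x$ and $V_\lambda$ are the path lengths of the per-slot primal optima $x_t^*$ and dual optima $\lambda_t^*$.

Later work removed $V_\lambda$. In [7], Liu *et al.* obtained regret $\mathcal O(\max\{\sqrt{TV_x},\widetilde V_g\})$ and violation $\mathcal O(\max\{\sqrt T,\widetilde V_g\})$. Violation without cancellation was treated in [8] and [9], the latter giving $\mathcal O(\sqrt{(1+V_x)T})$ for both criteria. Structured variation of the constraints was examined in [10].

The benchmarks in [1] and [7]–[9] satisfy the constraints in every slot. They cannot postpone work from an expensive slot to a cheap one, although that is the purpose of a long-term constraint. Competing with every schedule that is feasible in aggregate is impossible in general [11]. The bound of [6] on the gap to the offline optimum adds $2T$ times the variation of the dual functions, so it is already linear when that variation is constant.

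Several intermediate benchmarks have been proposed. Window constraints appear in [12] and [13]. In [14], Liang and Modiano used an offline optimum with bounded peak queue length, in a model where the current state is seen before acting. In [15], Braverman *et al.* used spending patterns close to a paced one in earth mover's distance, for one resource with a bounded reward-to-cost ratio. At backlog $B$, their bound contains a term of order $\sqrt{BT}$. The bounds in [12]–[15] do not improve when the functions vary slowly.

In this paper, we determine the optimal form of (1) against offline schedules with any given buffer size $B$. The upper bound holds at all times, with constants independent of the dimension and of the number of constraints. The lower bound matches it up to an absolute constant, already for linear functions of one variable. We also determine, up to a logarithmic factor, how the regret decreases when a larger violation is allowed.

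Section II states the problem and the algorithm. Section III proves the upper and lower bounds. Section IV treats data centers, and Section V concludes.

## II. Problem Formulation and Barrier-Queue-Based Online Algorithm

### A. Problem Formulation

In slot $t=0,1,\dots$, the agent chooses $x_t\in\mathbb X\subset\mathbb R^n$. It then learns the functions $f_t:\mathbb X\to\mathbb R$ and $g_t:\mathbb X\to\mathbb R^m$. Norms of vectors are Euclidean, while $\preceq$ and $[\cdot]^+$ act entrywise. Let $x_t^*$ minimize $f_t$ subject to $g_t\preceq0$. The criteria of [1] are

$$\mathtt{Reg}(t)=\sum_{\tau<t}\big[f_\tau(x_\tau)-f_\tau(x_\tau^*)\big],\qquad \mathtt{Vio}_k(t)=\sum_{\tau<t}g_{\tau,k}(x_\tau).$$

A sequence $a=(a_0,\dots,a_{t-1})$ in $\mathbb R^m$ drives the queues $w_0=0$, $w_{s+1}=[w_s+a_s]^+$. Its *peak backlog* is $\mathrm{pk}(a)=\max_{s\le t}\|w_s\|$. By induction,

$$w_{s,k}=\max_{0\le r\le s}\sum_{\tau=r}^{s-1}a_{\tau,k}.\tag{2}$$

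Hence $\mathrm{pk}$ is subadditive under sums and under concatenation. It does not increase on passing to a subinterval, and $\mathrm{pk}(a)\le\sum_\tau\|a_\tau\|$.

For a buffer size $B\ge0$, our benchmark is

$$\mathtt{OPT}_B(t)=\min\Big\{\sum_{\tau<t}f_\tau(u_\tau):\ u_\tau\in\mathbb X,\ \mathrm{pk}\big((g_\tau(u_\tau))_{\tau<t}\big)\le B\Big\}.\tag{3}$$

The schedule $u$ may use knowledge of the future, and its path length is unrestricted. Our criteria are

$$\mathtt{Reg}_B(t)=\sum_{\tau<t}f_\tau(x_\tau)-\mathtt{OPT}_B(t),\qquad \mathtt{Blg}(t)=\mathrm{pk}\big((g_\tau(x_\tau))_{\tau<t}\big).$$

They dominate those of [1], since $\mathtt{Reg}=\mathtt{Reg}_0\le\mathtt{Reg}_B$ and $\mathtt{Vio}_k\le\mathtt{Blg}$.

### B. Barrier-Queue-Based Algorithm

We use three assumptions.

*Assumption 1:* The set $\mathbb X$ is compact and convex. All $f_t$ and $g_{t,k}$ are convex and continuous on $\mathbb X$.

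*Assumption 2:* On $\mathbb X$, we have $|f_t|\le1$ and $|g_{t,k}|\le\bar g_k$ for a fixed vector $\bar g$ with $\|\bar g\|\le1$.

*Assumption 3:* For each $t$, some $x\in\mathbb X$ satisfies $g_t(x)\preceq0$.

All three hold in [1] after the losses and constraints are divided by constants. Assumption 3 says only that $x_t^*$ exists.

Let $B>0$. The algorithm has an integer frame length $\ell\ge1$, a width $W>0$ and a price scale $\mu\in(0,1]$. Put

$$b=\min\{B,\ell\},\quad \Lambda=\frac{\ell}{\mu b},\quad C=W\big(1+\ln(1+\Lambda)\big),\quad \rho=\frac{10Bb}{W}.$$

We call $C$ the capacity of the virtual queue and $\rho$ its leak. The price at queue length $r$ is

$$\psi(r)=\begin{cases}0,&r\le W,\\[2pt] \mu\Big(\dfrac{\Lambda}{e^{(C-r)/W}-1}-1\Big),&W<r<C.\end{cases}$$

This function is continuous and nondecreasing. On $(W,C)$ it satisfies

$$\psi'=\frac{\psi+\mu}{W}\Big(1+\frac{b(\psi+\mu)}{\ell}\Big).\tag{4}$$

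Let $\Psi(r)=\int_0^r\psi$ for $r<C$, and $\Psi(r)=\infty$ otherwise. Then $\Psi$ is convex and nondecreasing, and $\Psi(r)\to\infty$ as $r\uparrow C$.

Frame $j\ge0$ consists of the slots $j\ell,\dots,(j+1)\ell-1$. For $y\in\mathbb X^\ell$ indexed by these slots, write $F_j(y)=\sum_\tau f_\tau(y_\tau)$ and $G_j(y)=\sum_\tau g_\tau(y_\tau)$.

> **Algorithm 1: Barrier queue with replay.**
>
> 1. Set $Q_0=0$. Play an arbitrary $z\in\mathbb X$ throughout frame $0$.
> 2. At the end of each frame $j$, compute the plan
> $$y^j\in\arg\min_{y\in\mathbb X^\ell}\Big\{F_j(y)+\Psi\big(\|[Q_j+G_j(y)]^+\|-\rho\big)\Big\}.\tag{5}$$
> 3. Set $P_j=[Q_j+G_j(y^j)]^+$ and $Q_{j+1}=(1-\rho/\|P_j\|)^+P_j$, with $Q_{j+1}=0$ if $P_j=0$.
> 4. Replay the plan in the next frame: $x_{\tau+\ell}=y^j_\tau$ for each $\tau$ in frame $j$.

Problem (5) is convex. For $B=0$ we instead take $y^j_\tau=x_\tau^*$, $P_j=Q_j=0$ and $C=\rho=0$. With $\ell=1$, this is the *greedy rule* $x_{t+1}=x_t^*$.

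Several ingredients have precedents. Replaying a plan computed for the previous window is the idea of the tracking algorithm of Andrews and Zhang, as developed in [14]. Penalizing the updated queue is the method of multipliers [16], which has barrier versions [17]. Damped multipliers appear in [4] and exponential prices in [5].

The growth law (4) is specific to our analysis. The price grows exponentially until it is of order $\ell/b$, and then blows up. This is affordable because, by Assumption 3, a high price limits the growth of the queue.

## III. Performance Analysis

Assumptions 1–3 are in force throughout. We first analyze the plans and the cost of replaying them. We then tune the parameters online, and finally prove that the result is optimal. All upper bounds are deterministic, so the functions may be chosen adaptively.

Let $r_j=\|Q_j\|$ and write $Q_j=r_jn_j$ with a unit vector $n_j\succeq0$. For $B>0$, put

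$$\psi_j=\psi(r_j),\quad\lambda_j=\psi_jn_j,\quad\theta_j=\|n_{j+1}-n_j\|,\quad I_j=\int_{r_j}^{r_{j+1}}\big(\psi_{j+1}-\psi(r)\big)\,dr\ge0.$$

*Lemma 1:* Let $B>0$. For every $j$, the minimum in (5) is attained and $r_j<C$. Moreover:

1) $F_j(y^j)+\lambda_{j+1}^{\mathsf T}G_j(y^j)\le F_j(u)+\lambda_{j+1}^{\mathsf T}G_j(u)$ for all $u\in\mathbb X^\ell$.

2) $\lambda_{j+1}^{\mathsf T}G_j(y^j)=\Psi(r_{j+1})-\Psi(r_j)+I_j+\psi_{j+1}\big(\rho+r_j\theta_j^2/2\big)$.

3) $r_{j+1}-r_j\le\ell$ and $(\psi_{j+1}+\mu)(r_{j+1}-r_j)\le3\ell$.

*Proof:* See Appendix A. ∎

An offline schedule profits from movements of the price vector $\lambda_j$. The next lemma bounds the radial and angular parts of that profit.

*Lemma 2:* Let $B>0$. For every $j$,

$$2B(\psi_{j+1}-\psi_j)^+-I_j\le\frac{8Bb}{W}(\psi_{j+1}+\mu),\tag{6}$$

$$B\min\{\psi_j,\psi_{j+1}\}\theta_j-\tfrac12\psi_{j+1}r_j\theta_j^2\le\frac{2Bb}{W}\psi_{j+1}.\tag{7}$$

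*Proof:* See Appendix B. ∎

*Lemma 3:* For every $K\ge1$, we have $\sum_{j<K}F_j(y^j)\le\mathtt{OPT}_B(K\ell)+\mu\rho K$.

*Proof:* The case $B=0$ is immediate. Otherwise, let $u$ attain $\mathtt{OPT}_B(K\ell)$ and let $w_s$ be its queues. Then $G_j(u)\preceq w_{(j+1)\ell}-w_{j\ell}$ and $\|w_s\|\le B$. Summation by parts, as in [1] and [15], gives

$$\sum_{j<K}\lambda_{j+1}^{\mathsf T}G_j(u)\le B\psi_K+B\sum_{j<K}\|\lambda_{j+1}-\lambda_j\|.$$

We have $\|\lambda_{j+1}-\lambda_j\|\le|\psi_{j+1}-\psi_j|+\min\{\psi_j,\psi_{j+1}\}\theta_j$. Since $\psi_0=0$, we also have

$$\psi_K+\sum_{j<K}|\psi_{j+1}-\psi_j|=2\sum_{j<K}(\psi_{j+1}-\psi_j)^+.$$

Sum Lemma 1-(1) over $j$, substitute Lemma 1-(2), and apply (6) and (7). This yields

$$\sum_{j<K}\big[F_j(y^j)-F_j(u)\big]\le-\Psi(r_K)+\sum_{j<K}\Big[\frac{Bb}{W}(10\psi_{j+1}+8\mu)-\rho\psi_{j+1}\Big]\le\mu\rho K.\qquad∎$$

We measure temporal variation modulo additive constants. Let $\mathrm{osc}(\phi)=\max_{x,y\in\mathbb X}\|\phi(x)-\phi(y)\|$, and define

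$$U_f^\ell(t)=\sum_{\tau=\ell}^{t-1}\mathrm{osc}(f_\tau-f_{\tau-\ell}),\qquad U_g^\ell(t)=\sum_{\tau=\ell}^{t-1}\mathrm{osc}(g_\tau-g_{\tau-\ell}).$$

Write $U_f=U_f^1$, $U_g=U_g^1$ and

$$V(t)=1+U_f(t)+U_g(t).$$

The triangle inequality gives $U_f^\ell\le\ell U_f$ and $U_g^\ell\le\ell U_g$. In the notation of (1), $U_f\le2V_f$ and $U_g\le2\widetilde V_g$.

We also need the realized replay errors, which the agent can observe. Let $e_\tau=(g_\tau-g_{\tau-\ell})(x_\tau)$ for $\tau\ge\ell$, and $e_\tau=0$ for $\tau<\ell$. Define

$$E_f(t)=\sum_{\tau=\ell}^{t-1}(f_\tau-f_{\tau-\ell})(x_\tau),\qquad E_g(t)=\mathrm{pk}\big((e_\tau)_{\tau<t}\big).$$

***Theorem 1 (Regret):*** For all $B\ge0$ and $t\ge1$, Algorithm 1 satisfies

$$\mathtt{Reg}_B(t)\le E_f(t)+2\ell+\frac{\mu\rho t}{\ell},\qquad E_f(t)\le U_f^\ell(t)+2\ell.$$

*Proof:* The case $t\le\ell$ is trivial. Otherwise let $K=\lfloor t/\ell\rfloor$, and let $y_\tau$ denote the entry of the plan for slot $\tau$. Then

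$$\sum_{\tau<t}f_\tau(x_\tau)=\sum_{\tau<\ell}f_\tau(z)+\sum_{\tau<t-\ell}f_\tau(y_\tau)+E_f(t).$$

The first sum is at most $\ell$. The second is at most $\sum_{j<K}F_j(y^j)+(K\ell-t+\ell)$. Restricting an optimal schedule shows that $\mathtt{OPT}_B(K\ell)\le\mathtt{OPT}_B(t)+(t-K\ell)$. Lemma 3 now gives the first inequality.

Replacing $x_\tau$ by $z$ in $E_f(t)$ changes it by at most $U_f^\ell(t)$. The resulting sum telescopes to at most $2\ell$ function values, which gives the second inequality. ∎

***Theorem 2 (Constraint Violations):*** For all $B\ge0$ and $t\ge1$, Algorithm 1 satisfies

$$\mathtt{Blg}(t)\le E_g(t)+2\ell+C+\frac{\rho t}{\ell},\qquad E_g(t)\le U_g^\ell(t)+2\ell.$$

*Proof:* Let $a_\tau=g_\tau(x_\tau)-e_\tau$. Then $|a_{\tau,k}|\le\bar g_k$, and the sum of $a_\tau$ over frame $j+1$ is

$$G_j(y^j)\preceq Q_{j+1}-Q_j+(P_j-Q_{j+1}).$$

The vector $P_j-Q_{j+1}$ is nonnegative and has norm at most $\rho$.

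Fix $s\le t$ and put $J=(\lfloor s/\ell\rfloor-1)^+$. In a sum over $[r,s)$, the frames containing $r$ and $s$ contribute at most $2\ell\bar g$. The contributions of the frames between them telescope. By (2), the queue driven by $a$ therefore satisfies

$$w_s\preceq2\ell\bar g+Q_J+\sum_{j<J}(P_j-Q_{j+1}).$$

Hence $\mathrm{pk}(a)\le2\ell+C+\rho t/\ell$, and subadditivity gives the first inequality.

Replacing $x_\tau$ by $z$ in each $e_\tau$ changes $E_g(t)$ by at most $U_g^\ell(t)$. Every interval sum of the resulting sequence telescopes and is $\preceq2\ell\bar g$. The second inequality follows from (2). ∎

We next choose the parameters. For a horizon $T$, the width $W=\sqrt{10BbT/[\ell(1+\ln(1+\Lambda))]}$ gives

$$C=\frac{\rho T}{\ell}=\sqrt{\frac{10BbT\,(1+\ln(1+\Lambda))}{\ell}}.\tag{8}$$

For $B>0$ and $T,V\ge1$, define

$$D=\frac{T}{BV^2},\qquad h(T,V)=\big(B^2VT\ln(e+D)\big)^{1/3},\qquad M(T,V)=\min\{\sqrt{BT},\,h(T,V)\}.$$

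For $B=0$, put $M=0$.

*Lemma 4:* Let $B>0$. In parts 3 and 4, take $\mu=1$ and choose $W$ as in (8).

1) The function $h$ increases with $T$, and $2^{1/3}h(T,V)\le h(2T,V)\le2h(T,V)$.

2) For $a\ge1$, we have $\frac12h(T,V)\le h(T,aV)\le a^{1/3}h(T,V)$. Also, $h(T,16V)\ge2^{1/3}h(T,V)$.

3) If $D\ge1$, then $h\le2\sqrt{BT}$, and every $\ell\ge h/V$ gives $C\le5h$.

4) If $D<1$, then $\sqrt{BT}\le h$, and $\ell=1$ gives $C\le5\sqrt{BT}$.

*Proof:* See Appendix C. ∎

Using the buffer is worthwhile only if it improves the benchmark. The improvement is the *gap*

$$\Gamma(t)=\mathtt{OPT}_0(t)-\mathtt{OPT}_B(t).$$

The gap of any interval of slots is defined in the same way. The agent can compute it from past data by convex programming.

*Lemma 5:* Every subinterval of $[0,t)$ has gap at most $\Gamma(t)$. Appending a slot increases a gap by at most $2$. If strong duality holds in each slot with dual optima $\lambda_\tau^*$, as in [1], then

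$$\Gamma(t)\le B\big(\|\lambda_0^*\|+2V_\lambda(t)\big),\qquad V_\lambda(t)=\sum_{\tau=1}^{t-1}\|\lambda_\tau^*-\lambda_{\tau-1}^*\|.\tag{9}$$

*Proof:* A schedule on a subinterval can be extended by the points $x_\tau^*$ without increasing its peak backlog. This proves the first claim. Appending a slot raises $\mathtt{OPT}_0$ by at most $1$ and lowers $\mathtt{OPT}_B$ by at most $1$, which proves the second.

For the third, let $u$ attain (3), with queues $w_\tau$. Duality gives $f_\tau(x_\tau^*)-f_\tau(u_\tau)\le\lambda_\tau^{*\mathsf T}(w_{\tau+1}-w_\tau)$. Sum by parts and use $\|\lambda_{t-1}^*\|\le\|\lambda_0^*\|+V_\lambda(t)$. ∎

The following variant of the doubling trick has $B$ as its only parameter. For $B=0$, it is defined to be the greedy rule.

> **Algorithm 2: Self-tuning barrier queue.** Let $T_0\in\{1,2,4,\dots\}$ be least such that $M(T_0,1)\ge1$. Start with $(\hat T,\hat V)=(T_0,1)$ and repeat the following *phase*.
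>
> 1. Run a fresh copy of the greedy rule. Stop as soon as the slots spent in this step have gap at least $M(\hat T,\hat V)$.
> 2. Call the phase *monitored* if $\hat T\ge B\hat V^2$. Take $\ell=\lceil h(\hat T,\hat V)/\hat V\rceil$ in a monitored phase, and $\ell=1$ otherwise. Run a fresh copy of Algorithm 1 with $\mu=1$ and with $W$ chosen for horizon $\hat T$. Stop as soon as either of the following holds:
>    - (i) this copy has run for $\hat T$ slots;
>    - (ii) the phase is monitored and this copy has $\max\{E_f,E_g\}>\ell\hat V$.
> 3. If (i) holds, double $\hat T$. If (ii) holds, multiply $\hat V$ by $16$.

***Theorem 3 (Main Upper Bound):*** There is an absolute constant $c_1$ such that, for all $B\ge0$ and $t\ge1$, Algorithm 2 satisfies

$$\max\{\mathtt{Reg}_B(t),\mathtt{Blg}(t)\}\le c_1\Big(V(t)+\min\big\{\Gamma(t),\,M(t,V(t))\big\}\Big).$$

*Proof:* For $B=0$, apply Theorems 1 and 2. Let $B>0$, and let phases $1,\dots,q$ be those that meet $[0,t)$. Write $(\hat T_i,\hat V_i)$ for their parameters, and put $M_i=M(\hat T_i,\hat V_i)$. Let $H_i=h(\hat T_i,\hat V_i)$ for a monitored phase, and $H_i=(B\hat T_i)^{1/2}$ otherwise. By Lemma 4,

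$$1\le M_1\le M_2\le\cdots,\qquad M_i\le H_i\le2M_i.$$

Each update multiplies $h(\hat T,\hat V)$ by at least $2^{1/3}$. An unmonitored phase can end only by doubling $\hat T$. Summing the two geometric series gives

$$H_1+\dots+H_i\le14M_i.\tag{10}$$

Define the *cost* of a step as the larger of $\mathtt{Reg}_B$ and $\mathtt{Blg}$, computed on its slots in $[0,t)$. The restriction of a schedule admissible in (3) is admissible, and $\mathrm{pk}$ is subadditive under concatenation. It therefore suffices to bound the sum of the costs. Let $U$ denote the value of $U_f+U_g$ within a step. These values sum to at most $V(t)$.

By Theorems 1 and 2 for the greedy rule, and by Lemma 5, Step 1 of phase $i$ costs at most

$$U+4+\min\{\Gamma(t),M_i+2\}.$$

By Theorems 1 and 2, (8) and Lemma 4, Step 2 costs at most $\max\{E_f,E_g\}+2\ell+10H_i$. There are two cases.

- If $\ell=1$, this is at most $U+14H_i$.
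- If $\ell\ge2$, the phase is monitored and $\ell\le\ell\hat V_i\le2H_i$. The errors grow by at most $2$ per slot, so $\max\{E_f,E_g\}\le\ell\hat V_i+2$. The cost is then at most $18H_i$.

Apart from the terms $U$, a phase that completes Step 1 within $[0,t)$ thus costs at most $25H_i$. Such a phase has $M_i\le\Gamma(t)$ by Lemma 5. Only the last phase can fail to complete Step 1. By (10), the total cost is at most

$$V(t)+6+351\min\{\Gamma(t),M_q\}.$$

It remains to bound $M_q$. Theorems 1 and 2 give $\max\{E_f,E_g\}\le\ell(V(t)+1)$. Hence (ii) can hold only when $\hat V<2V(t)$, and so $\hat V_q\le32V(t)$.

If $\hat T_q\le2t$, Lemma 4 gives $M_q\le2M(t,\hat V_q)\le8M(t,V(t))$. Otherwise $\hat T$ has never been doubled, so $\hat T_q=T_0>2$. In that case $M_q\le2\hat V_q^{1/3}M(T_0/2,1)\le8V(t)$. Either bound completes the proof. ∎

We turn to lower bounds, for which $m=1$. An online agent cannot profit on average from a martingale price, whereas an offline schedule earns $B$ times every fall in the price. Random-walk rewards were used in this way in [15]. To obtain the sharp dependence on $V$, we multiply several walks and place most of the price movement in the constraint.

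Split $[0,T)$ into $K\le T$ consecutive blocks $j=0,\dots,K-1$. Choose their lengths so that $\beta_j\ge\lfloor T/K\rfloor\ge T/(2K)$.

*Lemma 6:* Consider a random instance on a finite probability space that uses functions $(f^j,g^j)$ throughout block $j$. Let these functions be adapted to a filtration in which $(p_j)$ is a nonnegative martingale with constant $p_0$. Put $v_j=\min_{\mathbb X}(f^j+p_jg^j)$. Suppose that, whenever $|\gamma|\le2BK/T$, some $x\in\mathbb X$ satisfies

$$g^j(x)=\gamma,\qquad f^j(x)+p_j\gamma\le v_j+\eta.$$

If a randomized algorithm has $\mathbb E\,\mathtt{Reg}_B(T)\le R$ and $\mathbb E\,\mathtt{Vio}_1(T)\le Z$ on every realization of the instance, then

$$R+p_0Z\ge\frac B2\,\mathbb E\sum_{j=0}^{K-2}|p_{j+1}-p_j|-\eta T.$$

*Proof:* Let $A_j$ be the sum of $g_\tau(x_\tau)$ over block $j$. The loss of the agent is at least $\sum_j\beta_jv_j-\sum_jp_jA_j$. The variable $A_j$ depends only on blocks $0,\dots,j$ and on the independent randomness of the agent. The martingale property gives

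$$\mathbb E\sum_jp_jA_j=\mathbb E\big[p_{K-1}\mathtt{Vio}_1(T)\big]\le p_0Z.$$

Put $\omega_{-1}=\omega_{K-1}=0$, and $\omega_j=B\cdot\mathbf 1\{p_{j+1}<p_j\}$ otherwise. In block $j$, let the offline schedule play the point supplied for $\gamma=(\omega_j-\omega_{j-1})/\beta_j$. Its partial constraint sums remain in $[0,B]$, so it is admissible. By summation by parts, its loss is at most

$$\sum_j\beta_jv_j+\eta T-B\sum_j(p_j-p_{j+1})^+.$$

Finally, $\mathbb E(p_j-p_{j+1})^+=\frac12\mathbb E|p_{j+1}-p_j|$. ∎

An *$N$-walk* $\zeta_0,\dots,\zeta_{N^2}$ starts at $1$, takes independent fair steps $\pm1/(2N)$, and is absorbed at $1/2$ and $3/2$. Let $\nu$ be its number of nonzero steps, and let $\alpha$ be the probability that it is absorbed. Then $\mathbb E\nu=4N^2\,\mathbb E(\zeta_{N^2}-1)^2\ge\alpha N^2$. Also $\mathbb E\nu\ge(1-\alpha)N^2$. Hence $\mathbb E\nu\ge N^2/2$, and

$$\mathbb E\sum_k|\zeta_{k+1}-\zeta_k|\ge N/4.\tag{11}$$

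Let $\mathcal P(T,V)$ be the class of fixed instances with $\mathbb X=[-1,1]$, $m=1$, linear functions satisfying Assumptions 1–3, and $U_f(T)+U_g(T)\le V$.

***Theorem 4 (Matching Lower Bound):*** There is an absolute constant $c_2>0$ with the following property. Let $0\le B\le T$ and $1\le V\le T$. For every randomized algorithm, even one that knows $T$, $B$ and $V$, some instance in $\mathcal P(T,V)$ has

$$\max\{\mathbb E\,\mathtt{Reg}_B(T),\ \mathbb E\,\mathtt{Vio}_1(T)\}\ge c_2\big(V+M(T,V)\big).$$

*Proof:* Let $R$ be the supremum of the left side over $\mathcal P(T,V)$.

*Step 1: $R\ge V/4$.* Take $g_\tau=0$. For $\tau<\lceil V\rceil$, take $f_\tau(x)=\pm x/4$ with independent fair signs, and keep the loss fixed afterwards. The variation is at most $V$, and the expected regret is at least $V/4$. This settles $B=0$, so assume $B>0$.

*Step 2: $R\ge B/2$.* Take $f_\tau(x)=-x$ and $g_\tau(x)=Bx/T$ in every slot. Then $\mathtt{OPT}_B(T)=-T$, and $\mathtt{Reg}_B(T)=T-(T/B)\mathtt{Vio}_1(T)$. If the expected violation is below $B/2$, the expected regret is at least $T/2\ge B/2$.

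*Step 3: if $D\ge216$, then $R\ge h(T,V)/320$.* Put

$$L=\lfloor\log_{216}D\rfloor,\qquad N=\Big\lfloor\Big(\frac{VT}{72BL^2}\Big)^{1/3}\Big\rfloor,\qquad s=\frac{6BLN^2}{T}.$$

Since $VT/B\ge D\ge216^L\ge72L^2$, we have $N\ge1$. Since $\ln(e+D)\le12L$,

$$BLN\ge\tfrac12(B^2VTL/72)^{1/3}\ge h(T,V)/20.$$

It thus suffices to prove $R\ge BLN/16$. If $2LN^2>T$, then $V\ge72BL^2N^3/T>36BLN$, and Step 1 suffices. Otherwise, use $K=LN^2+1\le2LN^2\le T$ blocks.

Take independent $N$-walks $\zeta^0,\dots,\zeta^{L-1}$, and set $\zeta^L_0=1$. Define $\pi_0=1$ and $\pi_{i+1}=\pi_i\zeta^i_{N^2}$. In block $j=iN^2+k$, where $0\le k<N^2$, let

$$f^j(x)=-s\pi_ix,\qquad g^j(x)=\frac{sx}{\zeta^i_k},\qquad p_j=\pi_i\zeta^i_k.$$

We check that every realization lies in $\mathcal P(T,V)$. The point $x=0$ is feasible. By the choice of $N$,

$$s\le6\cdot72^{-2/3}(DL)^{-1/3}\le\tfrac12\,6^{-L}.$$

Together with $\pi_i\le(3/2)^i$, this verifies Assumption 2. The loss changes only when $i$ changes, so

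$$U_f(T)\le\sum_{i<L}s(3/2)^i\le2s(3/2)^L\le\tfrac14.$$

A step within a walk adds at most $4s/N$ to $U_g$, and a change of $i$ adds at most $2s$. Therefore

$$U_g(T)\le6sLN=36BL^2N^3/T\le V/2.$$

The sequence $(p_j)$ is a martingale with $p_0=1$, and $f^j+p_jg^j\equiv0$. The range of $g^j$ contains $[-2s/3,2s/3]$, and $2s/3\ge2BK/T$. Thus Lemma 6 applies with $\eta=0$. By (11), independence and $\mathbb E\pi_i=1$, the expected variation of $(p_j)$ is at least $LN/4$. We obtain $2R\ge BLN/8$, as required.

*Step 4: if $D<216$, then $R\ge\sqrt{BT}/640$.* If $T<216B$, use Step 2. Otherwise $V'=\sqrt{T/(216B)}$ lies in $[1,V]$. Step 3 applies to the smaller class $\mathcal P(T,V')$, and $h(T,V')\ge\sqrt{BT}/2$.

In all cases $R\ge\max\{V/4,M(T,V)/640\}$, which proves the theorem. ∎

By Lemma 4-(2), Theorems 3 and 4 show that the minimax value of $\max\{\mathtt{Reg}_B(T),\mathtt{Blg}(T)\}$, over all instances with $U_f+U_g\le V$, is

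$$\Theta\Big(V+\min\Big\{\sqrt{BT},\ \Big(B^2VT\ln\Big(e+\frac{T}{BV^2}\Big)\Big)^{1/3}\Big\}\Big).$$

A larger violation buys a smaller regret, as follows.

***Theorem 5 (Trade-Off):*** Let $B,V\ge1$ and $(B^2VT)^{1/3}\le Z\le\sqrt{BT}/34$.

1) With suitable parameters, Algorithm 1 has $\mathtt{Reg}_B(T)=\mathcal O(B^2VT/Z^2)$ and $\mathtt{Blg}(T)=\mathcal O(Z\sqrt{\ln T})$ whenever $U_f(T)+U_g(T)\le V$.

2) Every algorithm with $\mathbb E\,\mathtt{Vio}_1(T)\le Z$ throughout $\mathcal P(T,V)$ has $\mathbb E\,\mathtt{Reg}_B(T)=\Omega(B^2VT/Z^2)$ on some instance of that class.

*Proof:* For part 1, take $\ell=\lceil B^2T/Z^2\rceil\in[B,T]$, $\mu=1/T$, and $W$ as in (8). Then $b=B$ and $\Lambda\le T^2$. Hence $C=\mathcal O(B\sqrt{T\ln T/\ell})=\mathcal O(Z\sqrt{\ln T})$ and $\mu C=\mathcal O(\ell)$. Apply Theorems 1 and 2, noting that $\ell V\le2B^2VT/Z^2\le2Z$.

For part 2, the hypotheses imply $Z\ge BV$. Let $N=\lceil16Z/B\rceil$, so that $16V\le N\le17Z/B$. Put $s=4BN^2/T\le1$, and use $K=N^2+1\le T$ blocks. For one $N$-walk, define

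$$f^j(x)=-\frac VN\zeta_jx,\qquad g^j(x)=sx,\qquad p_j=\frac{V\zeta_j}{Ns}.$$

Every realization lies in $\mathcal P(T,V)$, and Lemma 6 applies with $\eta=0$. By (11), the largest expected regret is at least

$$\frac{V}{Ns}\Big(\frac{BN}{8}-Z\Big)\ge\frac{VT}{64N^2}=\Omega\Big(\frac{B^2VT}{Z^2}\Big).\qquad∎$$

*Remark 1:* We compare with [1]. For fixed $B$, Theorem 3 and (9) bound both strengthened criteria by $\mathcal O(1+V_f+\widetilde V_g+\|\lambda_0^*\|+V_\lambda)$. This is at most a constant multiple of the sum of the two bounds in (1). The terms $V_x$ and $V_g$ are absent, and the dual terms are capped by $M$ however large they are.

For $B=0$, the inequalities $E_f\le V_f$ and $E_g\le\widetilde V_g$ give $\mathtt{Reg}\le V_f+2$ and $\mathtt{Blg}\le\widetilde V_g+2$. This endpoint is the familiar telescoping argument for the greedy rule, and we claim no novelty for it. The contribution is the case $B>0$.

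*Remark 2:* The case $B>0$ does not follow from the per-slot regret bounds of [1] or [6]–[9], since $\mathtt{Reg}_B=\mathtt{Reg}+\Gamma$. In Step 2 above, $\Gamma(T)=T$.

The gap can also be large when the multipliers are bounded. Let $B=1$ and $T=K^2$ with $K$ even. On $K$ equal blocks, take $g(x)=x/K$ and let $f(x)$ alternate between $-x/K$ and $0$, with $\mathbb X=[-1,1]$. Then $V(T)\le3$. Playing $1$ and $-1$ on alternate blocks shows that $\Gamma(T)\ge\sqrt T/2$. So the per-slot optima themselves lose order $\sqrt T$ against (3), whereas Algorithm 2 loses $\mathcal O((T\ln T)^{1/3})$.

Bounds that use only $V_x$, such as those of [9], remain useful for the per-slot benchmark when the functions vary much faster than their minimizers.

*Remark 3:* Steps 2–4 of Theorem 4, for $B\ge1$ and $V\ge\sqrt{T/B}$, remain valid if the agent sees $(f_t,g_t)$ before acting, as in [14]. Indeed, Lemma 6 allows this, and the case $2LN^2>T$ does not arise. Thus a bound in terms of $B$ and $T$ alone cannot be of smaller order than $\sqrt{BT}$, even in that model. For $B\ge1$, Theorem 3 is of smaller order than $\sqrt{BT}$ whenever $V=o(\sqrt{T/B})$. Unlike [15], it allows many constraints of either sign and unbounded multipliers, but it uses full feedback, as [1] does.

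## IV. Data Center Resource Allocation

### A. Problem Formulation and Guarantees

In the network of [1] and [6], mapping nodes forward requests to data centers. The action $x$, with $0\preceq x\preceq\bar x$, lists the transmission and processing rates. The functions are

$$f_t(x)=\sum_i\xi_{t,i}x_i^2,\qquad g_t(x)=Ax+d_t,$$

where $A$ is the incidence matrix, $\xi_t\succeq0$ contains the prices, and $d_t$ contains the demands. We assume that prices and demands are bounded and that each slot is feasible. We scale the functions as in Assumption 2.

For initially empty queues, $\mathtt{Blg}$ is the peak norm of the physical queue vector. The benchmark $\mathtt{OPT}_B$ is the cost of the best clairvoyant schedule that keeps this norm at most $B$.

The difference $g_t-g_{t-1}$ is constant in $x$. Hence $U_g=0$ for every demand sequence, and Theorem 3 holds with

$$V(t)\le1+\sum_{\tau=1}^{t-1}\sum_i\bar x_i^2\,|\xi_{\tau,i}-\xi_{\tau-1,i}|.$$

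For constant prices, both the excess cost and the peak backlog are $\mathcal O\big(1+(B^2t\ln(e+t/B))^{1/3}\big)$. In contrast, fluctuating demands can make both bounds in (1) linear.

Suppose instead that the prices have a known period $T_p$, and let $0<B\le T$. Run Algorithm 1 with $\mu=1$, with $W$ as in (8), and with $\ell$ the least multiple of $T_p$ that is at least $h(T,1)$. Then $U_f^\ell=U_g^\ell=0$. By Theorems 1 and 2 and Lemma 4-(3), both criteria are $\mathcal O(T_p+h(T,1))$ at time $T$.

### B. A Lower Bound for One Server

The exponent $1/3$ cannot be improved even for one queue with a known, fixed cost.

*Proposition 1:* Let $\mathbb X=[0,2]$, $f_t(x)=x^2/4$ and $g_t(x)=(d_t-x)/2$. Let $1\le B\le T/256$. For every algorithm, some demand sequence in $[1/2,3/2]$ gives

$$\max\{\mathbb E\,\mathtt{Reg}_B(T),\ \mathbb E\,\mathtt{Vio}_1(T)\}=\Omega\big((B^2T)^{1/3}\big).$$

*Proof:* Let $N=\lfloor(T/(256B))^{1/3}\rfloor$ and $K=N^2+1$. In block $j$, let both the demand and $p_j$ equal the value $\zeta_j$ of an $N$-walk. Then

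$$f^j+p_jg^j=\zeta_j^2/4+(g^j)^2.$$

Since $2BK/T\le4BN^2/T\le1/64$, the points $x=\zeta_j-2\gamma$ required by Lemma 6 lie in $\mathbb X$. The lemma applies with $\eta=16B^2N^4/T^2$, for which $\eta T\le BN/16$. By (11), it gives $R+Z\ge BN/16$. ∎

## V. Conclusion

We have extended the temporal-variation bounds of [1] from per-slot optima to offline schedules with a buffer, and from cumulative violation to peak backlog. A self-tuning barrier queue attains the minimax rate up to an absolute constant, for all $0\le B\le T$ and $1\le V\le T$.

The algorithm takes $B$ as an input and solves its convex subproblems exactly. Two questions remain open: whether the factor $\sqrt{\ln T}$ in Theorem 5 can be removed, and what rate is possible with one gradient per slot.

## Appendix A: Proof of Lemma 1

Suppose inductively that $r_j<C$. The plan $u^*$ formed by the per-slot optima has $G_j(u^*)\preceq0$, so its objective in (5) is finite. The objective is lower semicontinuous on a compact set. It therefore has a minimizer with finite value, and $r_{j+1}=(\|P_j\|-\rho)^+<C$.

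1) The function $\Phi(v)=\Psi(\|v^+\|-\rho)$ is convex and nondecreasing in each coordinate. It is differentiable on the open set where it is finite, because it vanishes near every point with $v^+=0$. Its gradient at $Q_j+G_j(y^j)$ is $\lambda_{j+1}$.

By convexity and monotonicity, the objective at $(1-\epsilon)y^j+\epsilon u$ is at most

$$(1-\epsilon)F_j(y^j)+\epsilon F_j(u)+\Phi\big(Q_j+(1-\epsilon)G_j(y^j)+\epsilon G_j(u)\big).$$

This expression equals the optimal value at $\epsilon=0$. Its right derivative there is thus nonnegative, which is the claim.

2) If $\psi_{j+1}>0$, then $n_{j+1}=P_j/\|P_j\|$, and

$$n_{j+1}^{\mathsf T}\big(Q_j+G_j(y^j)\big)=\|P_j\|=r_{j+1}+\rho.$$

Since $n_{j+1}^{\mathsf T}Q_j=r_j(1-\theta_j^2/2)$, we get

$$\lambda_{j+1}^{\mathsf T}G_j(y^j)=\psi_{j+1}\big(r_{j+1}-r_j+\rho+r_j\theta_j^2/2\big).\tag{A1}$$

This identity is trivial when $\psi_{j+1}=0$. Now use $\psi_{j+1}(r_{j+1}-r_j)=\Psi(r_{j+1})-\Psi(r_j)+I_j$.

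3) We have $\|P_j-Q_j\|\le\|G_j(y^j)\|\le\ell$, so $r_{j+1}-r_j\le\ell$. Part 1 with $u=u^*$ gives $\lambda_{j+1}^{\mathsf T}G_j(y^j)\le2\ell$. By (A1), $\psi_{j+1}(r_{j+1}-r_j)\le2\ell$. Adding $\mu(r_{j+1}-r_j)\le\ell$ finishes the proof.

## Appendix B: Proof of Lemma 2

Inequality (6) is immediate unless $\delta=\psi_{j+1}-\psi_j$ is positive. In that case $r_{j+1}>W$ and $\Delta=r_{j+1}-r_j>0$. Put $S=\psi'(r_{j+1})$. By (4), the function $\psi$ is $S$-Lipschitz on $(-\infty,r_{j+1}]$. Hence $\delta\le S\Delta$, and

$$I_j\ge\int_0^{\delta/S}(\delta-Sv)\,dv=\frac{\delta^2}{2S}.$$

It follows that

$$2B\delta-I_j\le\min\{2B^2S,\ 2BS\Delta\}=2BS\min\{B,\Delta\}.$$

By Lemma 1-(3), $\min\{B,\Delta\}\le b$ and $(\psi_{j+1}+\mu)\Delta\le3\ell$. Equation (4) then gives

$$S\min\{B,\Delta\}\le\frac{\psi_{j+1}+\mu}{W}\Big(b+\frac{b(\psi_{j+1}+\mu)\Delta}{\ell}\Big)\le\frac{4b(\psi_{j+1}+\mu)}{W},$$

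which proves (6).

Inequality (7) is immediate unless $\psi_j$ and $\psi_{j+1}$ are both positive. In that case $r_j>W$, and the left side is at most $\psi_{j+1}(B\theta_j-W\theta_j^2/2)$. If $b=B$, use $B\theta_j-W\theta_j^2/2\le B^2/(2W)$. If $b=\ell$, use

$$\theta_j=\Big\|\frac{P_j}{\|P_j\|}-\frac{Q_j}{\|Q_j\|}\Big\|\le\frac{2\|P_j-Q_j\|}{r_j}\le\frac{2\ell}{W}.$$

## Appendix C: Proof of Lemma 4

Part 1 follows from the monotonicity of the logarithm and from $\ln(e+2D)\le2\ln(e+D)$.

For $a\ge1$, we have $\ln(e+D)\le(1+2\ln a)\ln(e+D/a^2)$. Therefore

$$\frac{a}{1+2\ln a}\le\frac{h(T,aV)^3}{h(T,V)^3}\le a.$$

The left side is at least $1/2$ for all $a\ge1$, and exceeds $2$ at $a=16$. This proves part 2.

For parts 3 and 4, note that

$$h=\sqrt{BT}\,\Big(\frac{\ln(e+D)}{\sqrt D}\Big)^{1/3}.$$

The ratio inside the parentheses exceeds $1$ for $D<1$, and is at most $2$ for $D\ge1$. This gives both comparisons with $\sqrt{BT}$.

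When $\mu=1$, we have $\Lambda=\max\{1,\ell/B\}$. Equation (8) reads $C^2=10BT\varphi(\Lambda)$, where $\varphi(\Lambda)=(1+\ln(1+\Lambda))/\Lambda$ is decreasing. Thus $C^2\le10BT\varphi(1)\le25BT$, which proves part 4.

Finally, let $D\ge1$ and $\ell\ge h/V$. Then

$$\Lambda\ge\Lambda_0:=\frac{h}{VB}=\big(D\ln(e+D)\big)^{1/3}.$$

Since $\Lambda_0\le2\sqrt D\le1+D$, we have $1+\ln(1+\Lambda_0)\le2\ln(e+D)$. Consequently,

$$C^2\le10BT\varphi(\Lambda_0)\le\frac{20B^2VT\ln(e+D)}{h}=20h^2,$$

which proves part 3.
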